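# Weights, Tails, and Minimax Rates in Nonparametric Instrumental Variables Models with an Additive First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive minimax rates for the nonparametric instrumental variables model when the structural function lies in a weighted Sobolev ball on the real line and the first stage is $X=Z+V$, with $V$ independent of $Z$. For weights that vary at most exponentially, including all polynomial weights, we obtain three kinds of results. (1) If $V$ is not constant and $X$ has lighter than Poisson tails, then no estimator of the function at a point has a polynomial worst case rate, whatever the order of smoothness and the distribution of $V$. The tail condition is sharp. (2) For instruments with Gaussian-type tails, we give necessary and sufficient conditions for polynomial rates. (3) If $V$ has all exponential moments and a polynomially decaying characteristic function whose complex zeros are at distance $a\in(0,\infty)$ from the real axis, we find the exact exponent of the rate. With a standard normal instrument and polynomial weights, the rate is $\exp\{-(a+o(1))\sqrt{2\log n}\}$. One linear estimator attains all of these rates without knowledge of the distributions of $Z$ and $V$.

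**JEL classification:** C14, C26

**Keywords:** Nonparametric Instrumental Variables, Weighted Sobolev Spaces, Unbounded Support, Minimax Rates, Completeness

## 1 Introduction

Weighted norm bounds are the usual way to obtain a compact parameter space when a regressor has unbounded support. The device goes back to Gallant and Nychka (1987). Newey and Powell (2003) used it to prove consistency in the nonparametric instrumental variables (NPIV) model, with a weight that forces the structural function to approach a parametric form in the tails. Freyberger and Masten (2015) extended the underlying compactness results to many more weights, and proved consistency with tails that are left nonparametric. They observed that in this model, unlike in regression, the tails of the regressor cannot be trimmed away. They left rates of convergence open.

One might expect the weight to be a technicality when the object of interest lies in the center of the data. In the existing theory, rates are determined by how much the conditional expectation operator smooths. If it adds finitely many derivatives, the problem is called mildly ill-posed and rates are polynomial. We show that on the real line this picture fails for the most familiar first stage, $X=Z+V$ with $V$ independent of $Z$. The rate at a fixed point can instead be set by the tails of the instrument, by the weight, and by the *complex* zeros of the characteristic function $\varphi$ of $V$.

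To see why, suppose $\varphi(\zeta)=0$ for some nonreal $\zeta$. The function $e^{i\zeta x}$ has conditional mean zero given the instrument. It grows exponentially, so a polynomial weight excludes it from the parameter space and it does not disturb identification. But we can cut it off beyond the range of the data and shrink it until it satisfies the norm bound. The result is almost undetectable. With a normal instrument the range of the data is only of order $\sqrt{\log n}$, so little shrinking is needed.

We turn this observation into four results. The first reduces the minimax risk for a linear functional to a modulus of continuity, up to constants and for every sample size. It needs only a moment condition on $V$, and it supplies an estimator that attains this risk without knowing the distributions of $Z$ and $V$.

The second is an impossibility theorem. Suppose that the weight varies at most exponentially, that $V$ is not constant, and that $X$ has lighter than Poisson tails. Then the structural function cannot be estimated at a polynomial rate at any point. For a sub-Gaussian regressor there is thus no additive first stage at all that delivers the mildly ill-posed rates. This applies to the polynomial weights of both Newey and Powell and Freyberger and Masten.

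The third result describes when polynomial rates are possible if the instrument has Gaussian-type tails. For light-tailed errors of finite smoothness, a light-tailed functional has a polynomial rate if and only if it is identified among all functions of exponential growth. So whatever is identified only because of the weight is estimable only at a subpolynomial rate. For point values we also characterize the errors that permit polynomial rates under downweighting, and the amount of upweighting that restores them.

The fourth result gives the exact exponent of the rate when $V$ has all exponential moments, $\varphi$ decays polynomially, and $\varphi$ has a zero-free strip that is wide enough for the weight. With a normal instrument this exponent depends neither on the smoothness of the function nor on the degree of smoothing. With exponential tails there is a phase transition between the classical rate and a slower polynomial rate.

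We now discuss earlier work. Rates in the NPIV model are derived by Hall and Horowitz (2005), Blundell, Chen, and Kristensen (2007), Chen and Reiss (2011), Darolles, Fan, Florens, and Renault (2011), Breunig and Johannes (2016), Chen and Christensen (2018), and Meunier, Li, Christensen, and Gretton (2024). These papers assume compact support, or high level conditions that link the operator to the parameter space, or both. We compute the rate from the first stage itself. Severini and Tripathi (2012) and Escanciano and Li (2021) study conditions for root-$n$ estimation of linear functionals. Khan and Tamer (2010) show that tail conditions can determine rates in other models.

The link between zeros of $\varphi$ and completeness is classical, and we claim no novelty for it. See Mattner (1992, 1993), who also shows that bounded completeness is weaker than completeness for location families, and D'Haultfœuille (2011) for instrumental variables. Our model has the same operator as Berkson regression, studied by Delaigle, Hall, and Qiu (2006) and, for normal errors and a bounded design, by Meister (2010). Belomestny and Goldenshluger (2021) show that real zeros make tails matter in density deconvolution. Analytic continuation of $1/\varphi$ is a basic tool in Tauberian remainder theory (Ganelius 1971). Our first result adapts the modulus of continuity method of Donoho (1994), used in econometrics by Armstrong and Kolesár (2018), to an estimated operator. To our knowledge the other three are new.

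Section 2 sets up the model. Sections 3, 4, and 5 contain the main results. Section 6 applies them to policy parameters, to Gaussian weights, and to some nonadditive first stages. Section 7 concludes. All proofs are in the appendix.

## 2 The model and the parameter space

We observe an iid sample $\{(Y_i,X_i,Z_i)\}_{i=1}^n$ of scalar variables with

$$Y=g_0(X)+U,\qquad \mathbb E(U\mid Z)=0. \tag{1}$$

**Assumption 1.** $X=Z+V$, where $V$ is independent of $Z$.

A first stage $X=\pi(S)+V$, with $V$ independent of an arbitrary instrument vector $S$, is covered by setting $Z=\pi(S)$. Our lower bounds continue to hold when $S$ is observed and $\mathbb E(U\mid S)=0$. Our upper bounds take $\pi$ as known. We do not impose the control function restriction $\mathbb E(U\mid V,Z)=\mathbb E(U\mid V)$ of Newey, Powell, and Vella (1999), which defines a different model.

Write $Tg(z)=\mathbb E\,g(z+V)$ and $\varphi(\zeta)=\mathbb E\,e^{i\zeta V}$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$. A finite measure has *all exponential moments* if it integrates $e^{\lambda|x|}$ for every $\lambda$. It has *light tails of order $q$* if its mass outside $[-x,x]$ is at most $Ce^{-cx^q}$. We use the same terms for random variables, and for signed measures through their total variation.

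### Weight functions

Fix an integer $m\ge1$ and a continuous function $w>0$. With the weight $\mu_s=w^{-2}$, let

$$\|g\|_s^2=\sum_{j=0}^m\int_{\mathbb R}g^{(j)}(x)^2\mu_s(x)\,dx,\qquad \Theta=\{g\in\mathscr W:\|g\|_s\le B\},$$

where $\mathscr W$ is the corresponding weighted Sobolev space. A growing $w$ is downweighting, and a decaying $w$ is upweighting. We call $w$ *moderate* if

$$w(x+y)\le Ce^{C|y|}w(x)\quad\text{for all }x,y.$$

We say that $w$ has *index* $\delta$ if $|x|^{-1}\log w(x)\to\delta$ as $|x|\to\infty$. The polynomial weights $w(x)=(1+x^2)^{d/2}$, $d\in\mathbb R$, are moderate with index zero. The weight $e^{\delta|x|}$ is moderate with index $\delta$.

Let $k_x\in\mathscr W$ represent evaluation at $x$, so that $g(x)=\langle g,k_x\rangle_s$. If $w$ is moderate, or is a nonincreasing function of $|x|$, then $\|k_x\|_s\le Cw(x)$. This is Sobolev's inequality on a unit interval with endpoint $x$. Put $v=1+w^2$.

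**Assumption 2.** There is an $M<\infty$ such that $\mathbb E\|k_{z+V}\|_s^2\le Mv(z)$ for all $z$.

For moderate weights this holds whenever $V$ has all exponential moments. For polynomial weights it holds if $\mathbb E\,w(V)^2<\infty$. For nonincreasing weights it always holds.

### Parameters of interest

We estimate $\ell(g_0)=\int g_0\,d\nu$. Here $\nu$ is a given nonzero signed measure with all exponential moments and with $\int\|k_x\|_s\,d|\nu|<\infty$. Its transform

$$L(\zeta)=\int e^{i\zeta x}\,d\nu(x)$$

is an entire function. The leading case is the point value $g_0(x_0)$, for which $L(\zeta)=e^{i\zeta x_0}$.

Fix the distributions of $Z$ and $V$, and fix $\sigma>0$. Let $\mathcal P$ be the set of all distributions of the data that satisfy (1) with $g_0\in\Theta$ and $\mathbb E(U^2\mid Z)\le\sigma^2v(Z)$. The errors may thus be as large as the functions in $\Theta$. For bounded $w$ this is the usual bounded variance assumption. The minimax risk is

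$$r_n(\ell)=\inf_{\tilde\ell}\ \sup_{\mathcal P}\ \mathbb E|\tilde\ell-\ell(g_0)|,$$

where the supremum also runs over all $g_0$ compatible with a given distribution. We write $r_n(x_0)$ for the point value. We say that $\ell$ has a *polynomial rate* if $r_n(\ell)=O(n^{-\rho})$ for some $\rho>0$.

## 3 The minimax risk

Define the modulus of continuity

$$\omega_n(\ell)=\sup\left\{|\ell(g)|:\ \|g\|_s^2+n\,\mathbb E\frac{Tg(Z)^2}{v(Z)}\le1\right\}. \tag{2}$$

We use half of the sample to estimate the operator. Let $N=\lfloor n/2\rfloor$, $V_j=X_j-Z_j$, and $\widehat t(z)=N^{-1}\sum_{j=N+1}^{2N}k_{z+V_j}$. Let $l\in\mathscr W$ represent $\ell$. Let $\widehat\gamma\in\mathbb R^N$ minimize the quadratic function

$$\widehat D(\gamma)^2=\sum_{i=1}^N\gamma_i^2v(Z_i)+\Big\|l-\sum_{i=1}^N\gamma_i\widehat t(Z_i)\Big\|_s^2,$$

and set $\widehat\ell=\sum_{i=1}^N\widehat\gamma_iY_i$. This estimator depends on the norm and on $\ell$, and has no tuning parameter.

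**Theorem 1 (Minimax risk).** Suppose assumptions 1 and 2 hold. There are constants $c$ and $C$, depending only on $(B,\sigma,M)$, such that for all $n\ge2$,

$$c\,\omega_n(\ell)\le r_n(\ell)\le\sup_{\mathcal P}\mathbb E|\widehat\ell-\ell(g_0)|\le C\omega_n(\ell).$$

Moreover, for each $\alpha\in(0,1)$ the interval $\widehat\ell\pm C\widehat D(\widehat\gamma)/\alpha$ covers $\ell(g_0)$ with probability at least $1-\alpha$ throughout $\mathcal P$, and $\mathbb E\widehat D(\widehat\gamma)\le C\omega_n(\ell)$.

Theorem 1 does not assume completeness and does not restrict the degree of ill-posedness. It shows that knowing the distributions of $Z$ and $V$ is worth at most a constant factor. The rest of the paper evaluates $\omega_n$.

## 4 Polynomial rates

### 4.1 Light-tailed regressors

If $X$ has all exponential moments, then so does $V$, and $L/\varphi$ is meromorphic on $\mathbb C$.

**Theorem 2 (Impossibility).** Suppose assumption 1 holds and $w$ is moderate. Let $m\ge1$ be arbitrary.

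1. Suppose $X$ has all exponential moments and $L/\varphi$ has a pole. Then $r_n(\ell)\ge n^{-o(1)}$. If $X$ has light tails of order $q>1$, then $r_n(\ell)\ge c\exp\{-C(\log n)^{1/q}\}$.

2. Suppose $V$ is not constant and
$$\frac{-\log\mathbb P(|X|>x)}{x\log x}\to\infty\quad\text{as }x\to\infty. \tag{3}$$
Then $r_n(x_0)\ge n^{-o(1)}$ for every $x_0$.

3. For every $A<\infty$ there is a first stage with nonconstant $V$ such that the lower limit in (3) exceeds $A$ and every point value has a polynomial rate.

Part 2 places no smoothness restriction on $V$. A light-tailed error is either normal, and then smooths too much, or it has a complex zero, and then the tails are too costly. Condition (3) says that $X$ has lighter tails than every multiple of a Poisson variable. By part 3, the limit $\infty$ in (3) cannot be replaced by any finite lower bound.

A lower bound at $x_0$ is also a lower bound in every weighted sup-norm whose weight is positive at $x_0$. Hence weakening the consistency norm in this way does not help. The theorem covers bounded $w$, so it is not driven by unbounded structural functions or unbounded variances.

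### 4.2 Necessary and sufficient conditions

We next ask which functionals, which errors, and which weights escape this conclusion. The following assumption holds for a normal instrument with $q=2$.

**Assumption 3.** For some $q>1$, $Z$ has a density $p$ with $ce^{-C|z|^q}\le p(z)\le Ce^{-c|z|^q}$. Let $q'=q/(q-1)$.

**Theorem 3 (Characterization).** Suppose assumptions 1, 2, and 3 hold.

1. *Functionals.* Let $w$ be moderate. Suppose $V$ and $\nu$ have light tails of order $q$, and that for some $\beta$ and all real $t$,
$$\max_{t'\in[t-1,t+1]}|\varphi(t')|\ge c(1+|t|)^{-\beta}. \tag{4}$$
Then the following are equivalent.

   (a) $\ell$ has a polynomial rate.

   (b) $L/\varphi$ is entire.

   (c) $\ell(g)=0$ for every continuous $g$ of at most exponential growth with $Tg=0$.

2. *Errors.* Let $w$ be moderate with $\int\mu_s<\infty$, and let $V$ be otherwise arbitrary. A point value has a polynomial rate if and only if $\varphi$ has no real zeros and $1/\varphi$ extends to an entire function $F$ with
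$$|F(\zeta)|\le C(1+|\zeta|)^C\exp\big(C|\operatorname{Im}\zeta|^{q'}\big). \tag{5}$$

3. *Weights.* Let $w$ be a nonincreasing function of $|x|$. Suppose $V$ is not constant, has light tails of order $q$, and satisfies $|\varphi(t)|\ge c(1+|t|)^{-\beta}$ on $\mathbb R$ for some $\beta$. A point value has a polynomial rate if and only if $w(x)\le Ce^{-c|x|^q}$ for some $c,C>0$.

Condition (4) says that $V$ smooths by a finite amount. It allows real zeros, as for uniform errors. Statement (c) says that $\ell$ is identified without any help from the weight.

The condition $\int\mu_s<\infty$ in part 2 says that $\mathscr W$ contains the constants. Laplace errors pass the test in part 2, since $1/\varphi$ is then a polynomial. A mixture of two centered Laplace distributions with different scales fails it, however small the mixing probability, because $1/\varphi$ acquires poles. Chi-squared errors pass if and only if their degrees of freedom are even.

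Part 3 shows how much must be assumed about the tails to recover polynomial rates. With a normal instrument, the envelope of the unknown function must vanish like a Gaussian density. Mapping $X$ to $[0,1]$ by its distribution function and assuming Hölder continuity there imposes a restriction of this kind. It forces $g_0$ to approach its limits at $\pm\infty$ as fast as a power of the tail probability.

## 5 Exact rates

When $V$ has all exponential moments, define

$$a_0=\inf\{|\operatorname{Im}\zeta|:\varphi(\zeta)=0\},\qquad a(\ell)=\inf\{|\operatorname{Im}\zeta|:\zeta\text{ is a pole of }L/\varphi\},$$

with $\inf\emptyset=\infty$. Then $a(\ell)\ge a_0$, with equality for point values. Write $\delta_+=\max\{\delta,0\}$ and $\delta_-=\max\{-\delta,0\}$.

**Assumption 4.**

1. $V$ has all exponential moments, and $\log|\varphi(t)|/\log|t|\to-\beta$ as $t\to\pm\infty$, for some $\beta\in[0,\infty)$.
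2. $w$ is moderate with index $\delta$, and $|\delta|<a_0$.
3. $Z$ has a bounded density $p$ that is bounded away from zero on compact sets.

**Theorem 4 (Exact exponents).** Suppose assumptions 1 and 4 hold.

1. Suppose $-\log p(z)\sim b|z|^q$ as $|z|\to\infty$, with $b>0$ and $q>1$. If $a(\ell)<\infty$, then
$$r_n(\ell)=\exp\left\{-\big(a(\ell)-\delta+o(1)\big)\Big(\frac{\log n}{b}\Big)^{1/q}\right\}.$$

2. Suppose $-|z|^{-1}\log p(z)\to b\in[0,\infty)$. Then $r_n(x_0)=n^{-\rho+o(1)}$ for every $x_0$, where
$$\rho=\min\left\{\frac{2m-1}{4(m+\beta)},\ \frac{a_0-\delta}{b+2\delta_-}\right\}$$
and the second entry is infinite if its denominator is zero.

In part 1, $R_n=(\log n/b)^{1/q}$ is the size of the largest instrument in the sample. The rate is essentially $w(R_n)e^{-a(\ell)R_n}$. The first factor is what the norm bound says about $g_0$ where the data end. The second measures how much of that uncertainty reaches the parameter. Neither $m$ nor $\beta$ appears.

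In part 2, the first entry is the classical pointwise exponent for a Sobolev ball under ill-posedness of degree $\beta$. It is the correct exponent only when the instrument has sufficiently heavy tails.

Some upper bound on $\delta$ is unavoidable. If $\delta>a(\ell)$, the null function in the proof of theorem 2 can be taken in $\mathscr W$, and $\ell$ is not identified. Theorem 4 does not cover $\delta\le-a_0$, although theorems 1 and 2 still apply there.

## 6 Applications

### 6.1 Policy parameters

Let $Z$ be standard normal and let $w$ be any polynomial weight. Let $V$ be exponential with rate $\lambda$, truncated to $[0,1]$. Then

$$\varphi(\zeta)=\frac{\lambda}{1-e^{-\lambda}}\cdot\frac{1-e^{i\zeta-\lambda}}{\lambda-i\zeta}.$$

Here $\beta=1$, so the operator adds a single derivative. The zeros are $2\pi j-i\lambda$ for nonzero integers $j$, so $a_0=\lambda$. Table 1 lists several parameters. Those that involve the distribution of $X$ treat it as known.

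| | Parameter | Polynomial rate? |
|---|---|---|
| (1) | Value $g_0(x_0)$ | No |
| (2) | Effect $g_0(x_1)-g_0(x_0)$, $x_1\ne x_0$ | No |
| (3) | Average of $g_0$ over an interval | No |
| (4) | Best linear slope $\operatorname{cov}(X,g_0(X))/\operatorname{var}(X)$ | No |
| (5) | Proportional policy $\mathbb E\,g_0(\tau X)$, $0<\tau<1$ | No |
| (6) | Lump sum policy $\mathbb E\,g_0(X+\tau)$ | Yes |

Table 1

In cases (1)–(3), $L$ has no nonreal zeros. In case (4), $L/\varphi$ is an entire function plus a nonzero multiple of $e^{-\zeta^2/2}\varphi'/\varphi$. In case (5), the zeros of $L$ lie on the line $\operatorname{Im}\zeta=-\lambda/\tau$. So $a(\ell)=\lambda$ in all five cases, and by theorem 4 they share the rate

$$\exp\{-(\lambda+o(1))\sqrt{2\log n}\}.$$

Averaging therefore does not improve the exponent. In case (6), $L/\varphi=e^{i\tau\zeta-\zeta^2/2}$ is entire. Indeed, the sample mean of $Y\,p(Z-\tau)/p(Z)$ converges at the rate $n^{-1/2}$.

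### 6.2 Gaussian weights

Freyberger and Masten (2015) also allow the weight $\mu_s(x)=\exp(-\delta_sx^2)$ with $\delta_s>0$, which is not moderate. The moment condition of their proposition 14 then requires $X$ to be sub-Gaussian. Their completeness assumption is very restrictive in this case.

**Proposition 1.** Suppose assumption 1 holds, $\mu_s(x)=\exp(-\delta_sx^2)$, and $X$ is sub-Gaussian. Unless $V$ is normal or constant, no $g_0$ with $\|g_0\|_s<B$ is identified in $\Theta$.

### 6.3 Nonadditive first stages

Slow rates are not an artifact of exact independence. The next result lets the shape of a bounded first stage error vary with the instrument. The risk $r_n$ is defined as before, with the joint distribution of $(X,Z)$ held fixed.

**Proposition 2.** Let $w$ be moderate and let $Z$ have all exponential moments. Suppose that, given $Z=z$, $X$ has density $f(x,z)\mathbb 1(|x-z|\le1)$. Suppose $f$ has bounded continuous derivatives of orders $0,\dots,m+1$ on $\mathbb R^2$, and $f(z\pm1,z)\ge c>0$ for all $z$. Then $r_n(x_0)\ge n^{-o(1)}$ for every $x_0$.

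## 7 Conclusion

With an additive first stage, the weight that makes the parameter space compact can also determine the rate of convergence in the center of the data. Under moderate weights, a regressor with lighter than Poisson tails rules out polynomial rates for point values for every nonconstant first stage error. Polynomial rates require heavier tails, a functional that is identified without the weight, or much stronger upweighting.

Our results concern a scalar regressor, and theorem 4 determines rates only up to $o(1)$ terms in the exponent. It would be useful to have matching upper bounds when the first stage index must be estimated nonparametrically.

## A Some useful lemmas

The first lemma is Ostrovskii's extension of Marcinkiewicz's theorem. See Linnik and Ostrovskii (1977, chapter II) or Eremenko and Fryntov (2021).

**Lemma 1.** Suppose a characteristic function $\varphi$ is entire, has no zeros, and satisfies $\log^+\log\max_{|\zeta|=r}|\varphi(\zeta)|=o(r)$. Then the distribution is normal or degenerate.

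The next lemma holds for any joint distribution of $(X,Z)$, with $Tg(Z)=\mathbb E(g(X)\mid Z)$ in (2).

**Lemma 2 (Truncation).** Let $X$ have all exponential moments. Suppose $g_*$ is $m$ times continuously differentiable, $\sum_{j\le m}|g_*^{(j)}(x)|\le Ce^{C|x|}$, $Tg_*=0$, and $\ell(g_*)\ne0$. Then there is an $R_0$ such that, whenever $R\ge R_0$ and $\mathbb P(|X|>R)\le n^{-2}$,

$$\omega_n(\ell)\ge c\,e^{-CR}\min_{|x|\le R+1}w(x).$$

*Proof.* Let $\eta_R$ be smooth, take values in $[0,1]$, equal one on $[-R,R]$, and vanish outside $[-R-1,R+1]$, with derivatives bounded uniformly in $R$. Put $g=\eta_Rg_*$. For large $R$ we have $|\ell(g)|\ge|\ell(g_*)|/2$. Also $\|g\|_s\le Ce^{CR}/\min_{|x|\le R+1}w(x)$. Since $Tg=-T\{(1-\eta_R)g_*\}$, the inequalities of Jensen and Cauchy-Schwarz give

$$n\,\mathbb E\,Tg(Z)^2\le n\{\mathbb E\,g_*(X)^4\}^{1/2}\,\mathbb P(|X|>R)^{1/2}\le C.$$

Now use $v\ge1$ and rescale $g$ to satisfy the constraint in (2). □

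Fix a smooth probability density $\psi$ supported in $(-1,1)$, and put $\psi_h=h^{-1}\psi(\cdot/h)$. Let $P_V$ be the distribution of $V$.

**Lemma 3 (Deconvolution kernels).** Suppose assumptions 1 and 2 hold, and that $w$ is moderate or nonincreasing in $|x|$. Let $Q(z)=|z|^q$ with $q>1$, or $Q(z)=|z|\log(1+|z|)$. Suppose $Z$ has a density $p\ge ce^{-CQ}$. Suppose that for each $h\in(0,1]$ there is an integrable function $K_h$ with $K_h*P_V=\psi_h*\nu$ and $|K_h|\le Ch^{-C}$, such that for all $R\ge0$,

$$\int_{|z|>R}|K_h(z)|\,\mathbb E\|k_{z+V}\|_s\,dz\le Ch^{-C}e^{-cQ(R)}.$$

Then $\omega_n(\ell)=O(n^{-\rho})$ for some $\rho>0$.

*Proof.* Let $g$ satisfy the constraint in (2). By Fubini's theorem,

$$\int K_h(z)\,Tg(z)\,dz=\int g\,d(\psi_h*\nu). \tag{6}$$

For $|u|\le h$ we have $|g(x+u)-g(x)|\le h^{1/2}\max_{|y-x|\le1}w(y)$. Hence the right side of (6) is within $Ch^{1/2}$ of $\ell(g)$. Split the left side at $|z|=R$. The inner part is at most $n^{-1/2}(\int_{|z|\le R}K_h^2v/p)^{1/2}$. Therefore

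$$|\ell(g)|\le Ch^{1/2}+Ch^{-C}\big(e^{-cQ(R)}+n^{-1/2}e^{CQ(R)}\big).$$

Take $Q(R)=\varepsilon\log n$ with $\varepsilon$ small, and then $h=n^{-\varepsilon'}$ with $\varepsilon'$ much smaller. □

The following estimate is standard in the theory of convolution equations, as is condition (4). See Ehrenpreis (1960).

**Lemma 4 (Division).** Let $F$, $G$, and $F/G$ be holomorphic near a closed disc with center $\zeta_0$ and radius $r$. Suppose $|F|\le A_F$ and $|G|\le A_G$ on the disc, and $G(\zeta_0)\ne0$. If $|\zeta-\zeta_0|\le\theta r$ with $\theta<1$, then

$$|(F/G)(\zeta)|\le\frac{A_F}{A_G}\left(\frac{A_G}{|G(\zeta_0)|}\right)^{(1+\theta)/(1-\theta)}.$$

*Proof.* Let $u\ge0$ be the Poisson integral of $\log(A_G/|G|)$ over the boundary circle. Since $\log|F/G|$ is subharmonic, it is at most $\log(A_F/A_G)+u$. Since $\log|G|$ is subharmonic, $u(\zeta_0)\le\log(A_G/|G(\zeta_0)|)$. Apply Harnack's inequality to $u$. □

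Let $\widehat f(t)=\int f(x)e^{-itx}dx$. Let $F(D)$ be the operator that multiplies $\widehat f$ by $F$. Then $T=\varphi(D)$ and $\ell(f)=[L(D)f](0)$. Let $H^\kappa$ be the unweighted $L_2$ Sobolev space of real order $\kappa$. Fix a smooth $\chi$ supported in $(-1,1)$ whose integer translates $\chi_j=\chi(\cdot-j)$ sum to one.

**Lemma 5 (Localization).** Let $F$ be holomorphic near the strip $|\operatorname{Im}\zeta|\le\lambda$, with $|F(\zeta)|\le C(1+|\zeta|)^d$ there. If $f\in H^\kappa$ is supported in $[j-1,j+1]$, then for all integers $j'$,

$$\|\chi_{j'}F(D)f\|_{H^{\kappa-d}}\le Ce^{-\lambda|j'-j|}\|f\|_{H^\kappa}.$$

*Proof.* By translation, let $j=0$. Shifting the contour in the inversion formula gives $e^{\pm\lambda x}F(D)f=F(D\pm i\lambda)(e^{\pm\lambda x}f)$. This holds first for smooth $f$, and then for all $f$ by mollification. The right side has $H^{\kappa-d}$ norm at most $C\|f\|_{H^\kappa}$. Multiply by $\chi_{j'}e^{\mp\lambda x}$ and choose the better sign. □

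## B Proof of theorem 1

1. **Lower bound.** Let $g$ satisfy the constraint in (2). Put $c_1=\min\{B,\sigma/4,\sigma/\sqrt{2M}\}$. Consider $g_0=\pm c_1g$ and
$$Y=\pm c_1Tg(Z)+\sigma\{v(Z)/2\}^{1/2}\xi,$$
where $\xi$ is standard normal and independent of the regressor and all instruments. Then $\mathbb E(U\mid Z)=0$ and $\mathbb E(U^2\mid Z)\le(c_1^2M+\sigma^2/2)v(Z)$. So both distributions are in $\mathcal P$.

   The Kullback-Leibler divergence between the two samples is $4c_1^2\sigma^{-2}n\,\mathbb E\{Tg(Z)^2/v(Z)\}\le1/4$. By Pinsker's inequality their total variation distance is below $1/2$. The two point bound gives $r_n(\ell)\ge c_1|\ell(g)|/2$. This step does not use additivity. It needs only $\mathbb E(\|k_X\|_s^2\mid Z)\le Mv(Z)$.

2. **A dual formula.** Let $t(z)=\mathbb E\,k_{z+V}$, so that $Tg(z)=\langle g,t(z)\rangle_s$. Regard $T$ as a map from $\mathscr W$ to the space with squared norm $\mathbb E\{u(Z)^2/v(Z)\}$. It is bounded by assumption 2. Put $g_n=(I+nT^*T)^{-1}l$ and $A_n=nTg_n/v$. Then $\omega_n(\ell)^2=\langle l,g_n\rangle_s$ and $l-\mathbb E\{A_n(Z)t(Z)\}=g_n$. Hence
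$$\frac1n\mathbb E\{A_n(Z)^2v(Z)\}+\big\|l-\mathbb E\{A_n(Z)t(Z)\}\big\|_s^2=\omega_n(\ell)^2. \tag{7}$$

3. **Infeasible weights.** Define $D(\gamma)$ like $\widehat D(\gamma)$, with $t$ in place of $\widehat t$. Let $\gamma_i^*=A_n(Z_i)/N$. We have $\|t(z)\|_s^2\le Mv(z)$ and $n\le3N$. Splitting the norm into mean and variance and using (7),
$$\mathbb E\,D(\gamma^*)^2\le3(1+M)\omega_n(\ell)^2.$$

4. **Estimating the operator.** Put $\Delta^2=\sum_{i\le N}\|\widehat t(Z_i)-t(Z_i)\|_s^2/v(Z_i)$. Each $\widehat t(z)$ averages $N$ independent terms with mean $t(z)$. So $\mathbb E(\Delta^2\mid Z_1,\dots,Z_N)\le M$. By the Cauchy-Schwarz inequality, $|D-\widehat D|\le\Delta\min\{D,\widehat D\}$ at every $\gamma$. Therefore
$$D(\widehat\gamma)\le(1+\Delta)\widehat D(\widehat\gamma),\qquad \widehat D(\widehat\gamma)\le\widehat D(\gamma^*)\le(1+\Delta)D(\gamma^*).$$
Condition on $Z_1,\dots,Z_N$ and then use step 3. This shows that $D(\widehat\gamma)$ and $\widehat D(\widehat\gamma)$ have expectations at most $C\omega_n(\ell)$.

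5. **Risk and coverage.** Condition on $Z_1,\dots,Z_N$ and $V_{N+1},\dots,V_{2N}$. Then $\widehat\gamma$ is fixed. The variables $Y_1,\dots,Y_N$ are independent, with means $Tg_0(Z_i)$ and variances at most $2(\sigma^2+B^2M)v(Z_i)$. So the conditional mean squared error of $\widehat\ell$ is at most $CD(\widehat\gamma)^2$. With step 4, this gives the risk bound. It also gives
$$\mathbb E\big\{|\widehat\ell-\ell(g_0)|/\widehat D(\widehat\gamma)\big\}\le C\,\mathbb E(1+\Delta)\le C.$$
Markov's inequality yields the coverage statement. □

## C Proofs of theorems 2 and 3

By theorem 1 it suffices to study $\omega_n$. Choose $c_0$ with $\mathbb P(|Z|\le c_0)\ge1/2$. Independence gives $\mathbb P(|V|>x+c_0)\le2\,\mathbb P(|X|>x)$. Thus $V$ inherits each tail condition placed on $X$. In particular, assumption 2 holds in theorem 2.

*Proof of theorem 2.*

1. Let $\zeta$ be a pole of $L/\varphi$. Let $j\ge0$ be the order to which $L$ vanishes at $\zeta$, so that $\varphi$ vanishes there to a higher order. The function $x^je^{i\zeta x}$ is mapped by $T$ to $(-i)^j\partial_\zeta^j\{e^{i\zeta z}\varphi(\zeta)\}=0$. It is mapped by $\ell$ to $(-i)^jL^{(j)}(\zeta)\ne0$. Its real or imaginary part therefore satisfies the conditions of lemma 2.

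   A moderate weight is at least $ce^{-C|x|}$, so $\omega_n(\ell)\ge ce^{-CR}$. If $X$ has all exponential moments, we may take $R=o(\log n)$. If it has light tails of order $q$, we may take $R=C(\log n)^{1/q}$.

2. If $\varphi$ has a zero, apply part 1. Suppose it has none. For every $A$, (3) gives $\mathbb P(|V|>x)\le C_Ae^{-Ax\log x}$ for $x\ge1$. Since $\sup_{x>0}(rx-Ax\log x)=Ae^{r/A-1}$, it follows that $\log\mathbb E\,e^{r|V|}\le C_A'e^{r/A}$. Hence lemma 1 applies, and $V$ is normal with positive variance.

   Let $g(x)=\cos\{t(x-x_0)\}e^{-(x-x_0)^2}$ with $t\ge1$. Then $g(x_0)=1$, $\|g\|_s\le Ct^m$, and $\sup|Tg|\le\int|\varphi\widehat g|\le Ce^{-ct^2}$. Taking $t=C\sqrt{\log n}$ gives $\omega_n\ge c(\log n)^{-m/2}$.

3. Let $V/\tau$ be Poisson with mean one. Let $p(z)$ be proportional to $\exp\{-\tau^{-1}|z|\log(1+|z|)\}$. Since $\mathbb P(|X|>x)\le\mathbb P(|Z|>x/2)+\mathbb P(V>x/2)$, the lower limit in (3) is at least $1/(2\tau)$. This exceeds $A$ for small $\tau$.

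   Because $1/\varphi(t)=\exp(1-e^{i\tau t})$, the function
$$K_h(z)=e\sum_{j\ge0}\frac{(-1)^j}{j!}\psi_h(z-x_0-j\tau)$$
satisfies $K_h*P_V=\psi_h(\cdot-x_0)$. The factorials give the bounds in lemma 3 with $Q(z)=|z|\log(1+|z|)$. □

*Proof of theorem 3.*

1. **Constructing kernels.** Suppose $F$ is entire, satisfies (5), and has $F\varphi=L$ on $\mathbb R$. Let $\Psi(\zeta)=\int\psi(x)e^{i\zeta x}dx$, and define
$$K_h(z)=\frac1{2\pi}\int e^{-itz}\Psi(ht)F(t)\,dt. \tag{8}$$
For every $J$ we have $|\Psi(\zeta)|\le C_J(1+|\zeta|)^{-J}e^{|\operatorname{Im}\zeta|}$. Move the contour to $\operatorname{Im}\zeta=-y\operatorname{sign}(z)$, where $y\ge0$. This gives $|K_h(z)|\le Ch^{-C}\exp(-y|z|+y+Cy^{q'})$. Taking $y$ to be a small multiple of $|z|^{q-1}$,
$$|K_h(z)|\le Ch^{-C}e^{-c|z|^q}. \tag{9}$$
Comparing Fourier transforms shows that $K_h*P_V=\psi_h*\nu$. For moderate $w$, assumption 2 gives $\mathbb E\|k_{z+V}\|_s\le Ce^{C|z|}$. So $\ell$ has a polynomial rate by lemma 3. Multiplication by $e^{i\zeta x_0}$ preserves (5), so this proves sufficiency in part 2.

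2. **Part 1.** If (b) fails, then (a) fails by theorem 2, and the null function in its proof violates (c).

   Suppose (b) holds. Given $\zeta=t+iy$, choose $t'$ attaining the maximum in (4). On the disc with center $t'$ and radius $2(1+|y|)$, the tail conditions bound $|L|$ and $|\varphi|$ by $\exp\{C(1+|y|)^{q'}\}$. Lemma 4 with $\theta=1/2$ shows that $L/\varphi$ satisfies (5). Step 1 then gives (a). By (9), identity (6) holds for every continuous $g$ of exponential growth. If $Tg=0$, letting $h\to0$ in (6) gives $\ell(g)=0$. This is (c).

3. **Necessity in part 2.** The argument is modeled on Bernstein's inverse theorem in approximation theory. Suppose $\omega_n\le Cn^{-\rho}$. With $A_n$ from (7), define the entire function $F_n(\zeta)=\mathbb E\{A_n(Z)e^{i\zeta(Z-x_0)}\}$. By (7), the Cauchy-Schwarz inequality, and assumption 3,
$$|F_n(t+iy)|\le C\sqrt n\,e^{C|y|^{q'}}. \tag{10}$$
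Since $\int\mu_s<\infty$, the real and imaginary parts of $e^{it(x-x_0)}$ have norms at most $C(1+|t|)^m$. Pair them with $l-\mathbb E\{A_n(Z)t(Z)\}$ and use (7). This gives
$$|1-\varphi(t)F_n(t)|\le Cn^{-\rho}(1+|t|)^m,\qquad t\in\mathbb R. \tag{11}$$

   For given $t$, choose $n$ of order $(1+|t|)^{m/\rho}$ so that the right side of (11) is at most $1/2$. Then (10) yields $|\varphi(t)|\ge c(1+|t|)^{-m/(2\rho)}$. Hence there is an integer $J$ such that $|F_n(t)-1/\varphi(t)|\le Cn^{-\rho}(1+|t|)^J$ for all $n$ and all real $t$.

   Put $G_j=F_{2^{j+1}}-F_{2^j}$. Fix $\theta\in(0,1)$ so small that $\rho'=\rho(1-\theta)-\theta/2>0$. For $y>0$, apply the three lines theorem to $G_j(\zeta)/(\zeta+i)^J$ on the strip $0\le\operatorname{Im}\zeta\le y/\theta$. This function is bounded on the strip by (10). It is at most $C2^{-\rho j}$ on the lower edge and at most $C2^{j/2}e^{C(y/\theta)^{q'}}$ on the upper edge. Therefore
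$$|G_j(t+iy)|\le C2^{-\rho'j}(1+|t+iy|)^Je^{Cy^{q'}}.$$
The lower half plane is symmetric. So $F_2+\sum_{j\ge1}G_j$ converges locally uniformly to an entire function that satisfies (5) and equals $1/\varphi$ on $\mathbb R$.

4. **Part 3.** The lower bound on $|\varphi|$ rules out a normal distribution, so $\varphi$ has a complex zero by lemma 1. Apply lemma 2 to the corresponding null function, with $R_n=C(\log n)^{1/q}$. It gives $\omega_n\ge ce^{-CR_n}w(R_n+1)$. A polynomial rate therefore forces $w(R_n+1)\le Ce^{-cR_n^q}$. Since $w$ is monotone and $R_{n+1}/R_n\to1$, we obtain $w(x)\le Ce^{-c|x|^q}$.

   Conversely, this bound and the tails of $V$ imply $\mathbb E\|k_{z+V}\|_s\le Ce^{-c|z|^q}$. Define $K_h$ by (8) with $F(t)=e^{itx_0}/\varphi(t)$. Every derivative of $F$ grows at most polynomially on $\mathbb R$. So $K_h$ is a Schwartz function, $|K_h|\le Ch^{-C}$, and $K_h*P_V=\psi_h(\cdot-x_0)$. Lemma 3 applies. □

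## D Proof of theorem 4

Assumption 2 holds, so we again study $\omega_n$. Write $a=a(\ell)$. In part 1 let $R_n=(\log n/b)^{1/q}$. In part 2 let $R_n=\log n/(b+2\delta_-)$ when the denominator is positive. Throughout, $\varepsilon>0$ is small and constants may depend on it.

1. **Bounds on strips.** We claim that for every $\lambda<\infty$,
$$|\varphi(t+iy)|\le C(1+|t|)^{-\beta+\varepsilon},\qquad|y|\le\lambda. \tag{12}$$
Apply the two constants theorem on a half disc with center $t$ and fixed radius $\Lambda$. On the diameter, $|\varphi|\le C(1+|t|)^{-\beta+\varepsilon/2}$. On the arc, $|\varphi|\le\mathbb E\,e^{\Lambda|V|}$. The harmonic measure of the arc at $t+iy$ is $O(\lambda/\Lambda)$. Taking $\Lambda$ large proves (12).

   Since $a_0>0$, $\varphi$ has no real zeros. So $|\varphi(t)|\ge c(1+|t|)^{-\beta-\varepsilon}$ on $\mathbb R$. Let $\lambda<a$, and apply lemma 4 on the disc with center $t$ and a fixed radius in $(\lambda,a)$. It bounds $|L/\varphi|$ at $t+iy$ by $C(1+|t|)^{\beta+C'\varepsilon}$, where $C'$ does not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary,
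$$|(L/\varphi)(t+iy)|\le C(1+|t|)^{\beta+\varepsilon},\qquad|y|\le\lambda<a. \tag{13}$$
The same bound holds for $1/\varphi$ when $\lambda<a_0$.

2. **Split the functional by location.** Let $g$ satisfy the constraint in (2). Then $\|\chi_jg\|_{H^m}\le Ce^{(\delta+\varepsilon)|j|}$. Sum lemma 5 over these pieces, using (12) with a large $\lambda$. This gives the first bound below. The second follows from the constraint:
$$\|\chi_jTg\|_{H^{m+\beta-\varepsilon}}\le Ce^{(\delta+\varepsilon)|j|},\qquad\|\chi_jTg\|_{H^0}^2\le\frac Cn\sup_{|z-j|\le1}\frac{v(z)}{p(z)}. \tag{14}$$

   Let $\kappa=\beta+1/2+2\varepsilon$, and fix $\lambda$ with $\delta_++\varepsilon<\lambda<a$. For compactly supported $g$ we have $L(D)g=\sum_j(L/\varphi)(D)(\chi_jTg)$. Evaluation at zero is continuous on $H^{1/2+\varepsilon}$. So lemma 5 and (13) give
$$|\ell(g)|\le C\sum_je^{-\lambda|j|}\|\chi_jTg\|_{H^\kappa}. \tag{15}$$
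For general $g$, apply (15) to $\sum_{|j|\le J}\chi_jg$ and let $J\to\infty$. The first bound in (14) holds uniformly for these partial sums, which justifies the limit.

3. **Upper bounds.** Let $0\le\theta<(m-1/2)/(m+\beta)$. For small $\varepsilon$ we have $\kappa\le(1-\theta)(m+\beta-\varepsilon)$. Also $v(z)\le Ce^{2(\delta_++\varepsilon)|z|}$. Interpolate between the two bounds in (14) and substitute into (15):
$$\omega_n(\ell)\le C\sum_je^{-(\lambda-\delta-\varepsilon)|j|}\,\Gamma_j^{\theta/2},\qquad\Gamma_j=\frac{e^{2\delta_-|j|}}{n\inf_{|z-j|\le1}p(z)}.$$
We may also replace $\theta$ by zero in any term.

   In part 1, $\Gamma_j\le n^{-c}$ for $|j|\le(1-\varepsilon)R_n$ and large $n$. Use a positive $\theta$ for these terms and zero for the rest. Then
$$\omega_n(\ell)\le Cn^{-c}+Ce^{-(\lambda-\delta-\varepsilon)(1-\varepsilon)R_n}.$$
The first term is negligible because $R_n=o(\log n)$. Let $\lambda\uparrow a$ and $\varepsilon\downarrow0$.

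   In part 2, $\Gamma_j\le Cn^{-1}e^{(b+2\delta_-+\varepsilon)|j|}$. If $\theta/2<\rho$, we can choose $\lambda$ and $\varepsilon$ so that the sum converges. Then $\omega_n\le Cn^{-\theta/2}$.

4. **Hide a perturbation beyond the data.** In this step and the next, suppose that $a<\infty$ and, in part 2, that $b+2\delta_->0$. Choose a pole $\zeta_0$ of $L/\varphi$ with $|\operatorname{Im}\zeta_0|\le a+\varepsilon$. Choose a real smooth $\eta$ supported in $(-1,1)$ with $\widehat\eta(\zeta_0)\ne0$. Put
$$G=(1/\varphi)(D)\eta,\qquad K=L(D)G,\qquad\delta'=\delta-\varepsilon,$$
where $\varepsilon$ is so small that $|\delta'|<a_0$. By lemma 5, $G$ and its derivatives are $O(e^{-\lambda|x|})$ for every $\lambda<a_0$. In particular $K$ is bounded.

   The function $g_z=e^{\delta'|z|}G(\cdot+z)$ then has $\|g_z\|_s\le C$, uniformly in $z$. Moreover $\ell(g_z)=e^{\delta'|z|}K(z)$ and $Tg_z=e^{\delta'|z|}\eta(\cdot+z)$. Since $v(x)\ge c\max\{1,e^{2\delta'|x|}\}$,
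$$n\,\mathbb E\frac{Tg_z(Z)^2}{v(Z)}\le Cn\,e^{-2\delta_-|z|}\sup_{|x+z|\le1}p(x).$$
Let $R=(1+\varepsilon)R_n$. For large $n$, the right side is bounded uniformly over $|z|\ge R$. Hence
$$\omega_n(\ell)\ge cS,\qquad S=\sup_{|z|\ge R}e^{\delta'|z|}|K(z)|.$$

5. **The pole keeps $S$ from being small.** Since $TK=L(D)\eta$, we can define
$$f=T\big(K\,\mathbb 1_{|\cdot|>R}\big)=L(D)\eta-T\big(K\,\mathbb 1_{|\cdot|\le R}\big).$$
The first expression gives $|f(z)|\le CSe^{-\delta'|z|}$. Because $V$ and $\nu$ have all exponential moments, the second gives $|f(z)|\le C_\lambda e^{-\lambda(|z|-R)}$ for every $\lambda>0$.

   The second expression also shows that $\widehat f$ equals $L\widehat\eta$ minus $\varphi$ times an entire function. Let $j$ be the order to which $L$ vanishes at $\zeta_0$. Since $\varphi$ vanishes there to a higher order,
$$\widehat f^{\,(j)}(\zeta_0)=L^{(j)}(\zeta_0)\widehat\eta(\zeta_0).$$
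This is a nonzero constant that does not depend on $R$. Bound it by an integral and split that integral at $|z|=(1+\varepsilon)R$:
$$c\le\int|f(z)|e^{(a+2\varepsilon)|z|}dz\le CSe^{(a-\delta+3\varepsilon)(1+\varepsilon)R}+C_\lambda e^{\{(a+2\varepsilon)(1+\varepsilon)-\lambda\varepsilon\}R}.$$
For large $\lambda$ the last term tends to zero. With step 4, for large $n$,
$$\omega_n(\ell)\ge c\exp\{-(a-\delta+3\varepsilon)(1+\varepsilon)^2R_n\}.$$
Letting $\varepsilon\downarrow0$ completes part 1. In part 2 it gives the lower bound for the second entry of $\rho$.

6. **The local lower bound.** Let $\eta$ now be smooth and compactly supported, with $\eta(0)=1$ and with $\widehat\eta$ vanishing at zero to order at least $\beta$. For $h\le1$, let $g(x)=h^{m-1/2}\eta\{(x-x_0)/h\}$. Then $\|g\|_s\le C$. Since $p$ is bounded, Plancherel's theorem and (12) give $\mathbb E\,Tg(Z)^2\le Ch^{2(m+\beta-\varepsilon)}$. Taking $h=n^{-1/\{2(m+\beta-\varepsilon)\}}$ yields $\omega_n\ge ch^{m-1/2}$. This gives the lower bound for the first entry of $\rho$ and completes part 2. □

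## E Proofs for section 6

*Proof of proposition 1.* $V$ is sub-Gaussian. By lemma 1, $\varphi$ has a zero $\zeta$ unless $V$ is normal or constant. The function $g_*(x)=\operatorname{Re}e^{i\zeta x}$ is nonzero, belongs to $\mathscr W$, and satisfies $Tg_*=0$. For small $\varepsilon$, $g_0+\varepsilon g_*$ lies in $\Theta$ and satisfies the same conditional moment restriction as $g_0$. □

*Proof of proposition 2.* Choose a smooth $g$, compactly supported in $(x_0-1,x_0+1)$, such that $g(x_0)=1$ and

$$\int g(x)\,\partial_z^jf(x,x_0)\,dx=0,\qquad j=0,\dots,m+1. \tag{16}$$

This is possible because a point mass is not a linear combination of finitely many continuous functions. We keep $g$ on $[x_0-1,x_0+1]$ and redefine it elsewhere by solving

$$g(z+1)f(z+1,z)=g(z-1)f(z-1,z)-\int_{z-1}^{z+1}g(x)\,\partial_zf(x,z)\,dx. \tag{17}$$

For $z\ge x_0$, split the integral at $x_0+1$. Then (17) is a Volterra equation of the second kind for $g$ on $[x_0+1,\infty)$, with a $C^m$ kernel. Its forcing term at $z$ involves $g$ only up to the point $\max\{x_0+1,z-1\}$. So it can be solved on intervals that grow by two units at a time, and the solution is $C^m$ at each stage. By (16), the forcing term and its first $m$ derivatives vanish at $z=x_0$. Hence the extension is also $C^m$ across $x_0+1$.

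Let $G=\sum_{j\le m}|g^{(j)}|$. Differentiating (17) up to $m$ times gives

$$G(z+1)\le CG(z-1)+C\int_{z-1}^{z+1}G(x)\,dx.$$

By Gronwall's inequality, the supremum of $G$ on each successive interval of length two is at most a constant times its supremum on the preceding one. So $G$ grows at most exponentially. The extension to the left is symmetric.

Equation (17) says that $(Tg)'=0$, and $Tg(x_0)=0$ by (16). Thus $g$ satisfies the conditions of lemma 2, and we may take $R=o(\log n)$ there. Finally, $|X-Z|\le1$ implies $\mathbb E(\|k_X\|_s^2\mid Z)\le Cv(Z)$. Step 1 of appendix B now gives $r_n(x_0)\ge c\,\omega_n\ge n^{-o(1)}$. □
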